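# Sharp bounds on Lempel–Ziv entropy estimates from block counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many words the Lempel–Ziv parsing can produce in the first $N$ symbols of a sequence that has only $p(n)$ different blocks of each length $n$. Among infinite sequences with $p(n)\le n+1$, the rabbit sequence of the critical circle map produces the most, for every $N$. If $\limsup p(n)/n\le C$, the largest possible coefficient of $\log_2N$ is $C+\frac12-\Theta(1/C)$ as $C\to\infty$. For every convex, superlinear growth law $f$ with $f(2n)=O(f(n))$, we determine the maximum asymptotically and attain it by a single binary sequence. For finite strings with $p(n)\le\delta n$, we find the sharp leading constant in the known bound in terms of $\delta$, when $\delta$ and the logarithmic factor in that bound tend to infinity.

## 1. Introduction

The entropy of a symbol sequence is commonly estimated in one of two ways. One may count its blocks of length $n$. Or one may parse its first $N$ symbols by the scheme of Lempel and Ziv (LZ) [1] and count the number $M(N)$ of words, which leads to the estimate $M(N)\log N/N$. Throughout, $\log$ has base two. When the entropy is zero both estimates tend to zero, and the information lies in their scaling laws.

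Schürmann [2] worked out the LZ scaling law for two sequences with logarithmic block entropy. For the rabbit sequence $10110101\ldots$ of the critical circle map, the $k$th word has the Fibonacci length $F_k$, where $F_1=F_2=1$. Hence

$$M(N)\sim\frac{\log N}{\log\phi}=1.44\ldots\log N,\qquad \phi=\frac{1+\sqrt5}{2}.$$

For the logistic map at the Feigenbaum point, $M(N)\sim\log N$. The rabbit sequence has $n+1$ blocks of length $n$, the fewest possible for an aperiodic sequence [3], and yet its LZ estimate is the larger one. This suggests our question: *how large can the LZ estimate be for a given growth of the number of blocks?* We write $p(n)$ for this number, so that $\log p(n)$ is the topological block entropy.

The order of magnitude is known in the main cases. Raskhodnikova, Ron, Rubinfeld and Smith [4] showed that $p(n)\le\delta n$ allows at most $4(\delta\log t+N/t)$ words, where $t$ is a free parameter. Their proof gives the leading term $2(\delta+1)\ln t\approx1.39(\delta+1)\log t$. Kociumaka, Navarro and Prezza [5] included the dependence on the alphabet and proved tightness up to constant factors. The dyadic sum $\sum_r p(2^r)/2^r$ underlies such estimates [6]. For $p(n)=O(n^\beta)$ with $\beta>1$, Stucky-Mack [7] recently obtained $M(N)=O(N^{1-1/\beta})$; see also Wu [8]. Explicit parsings are known for standard Sturmian and episturmian words [9,10], and growth orders for fixed points of morphisms [11]. Other extremal properties of the rabbit sequence are given by de Luca [12].

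We determine the constants. Section 2 proves a general inequality. Section 3 shows that the rabbit sequence is exactly extremal when $p(n)\le n+1$. Section 4 treats $p(n)\le(C+o(1))n$, with an error that vanishes as $C\to\infty$. Section 5 treats convex superlinear laws satisfying a doubling condition, and Section 6 treats finite strings.

## 2. Lempel–Ziv parsing and block counts

Let $S=s_1s_2\ldots$ be a sequence over a finite alphabet. An interval of positions is *new* if the word it carries has no occurrence starting further to the left. An interval that contains a new interval is new. We call intervals of length $n$ *windows*, so $p(n)$ is the number of new windows.

The LZ parsing $w_1,w_2,\ldots$ takes for $w_k$ the shortest new interval immediately after $w_{k-1}$. In particular $|w_1|=1$. The rabbit sequence is parsed as

$$(1)(0)(11)(010)(11011)\ldots$$

Let $M(N)$ be the number of words completed within the first $N$ symbols. An interval inside an uncompleted word is not new, so every new interval contains the last position of some $w_k$. Therefore

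$$M(N)\ge\text{the size of any family of disjoint new intervals in }[1,N].\tag{1}$$

**Theorem 1.** (Dyadic inequality) *Let $t>0$ and $t_j=t/2^j$. For every infinite sequence and every $N$,*

$$M(N)\le\frac Nt+\sum_{j\ge0,\ t_j>1}\left(\frac{p(\lfloor t_j\rfloor)}{t_j}+\frac12\right).\tag{2}$$

*For a finite string of length $N$, with $p$ counting its own blocks, the same holds with $1$ in place of $\frac12$.*

**Proof.** As in [4], we count windows that contain a word of the parsing, but we count them exactly. The two lemmas below will also be used later.

Consider finitely or infinitely many adjacent intervals, called *pieces*, starting at position 1 and having lengths $\ell_1,\ell_2,\ldots$. In the infinite case assume $\ell_k\to\infty$. With $x^+=\max(x,0)$, put

$$\psi_t(x,y)=\min\{x,(t-y)^+\}=(t-y)^+-(t-x-y)^+,$$

$$V(t)=\sum_{k\ge2}\psi_t(\ell_{k-1},\ell_k),\qquad A(t)=\sum_{k\ge1}(t-\ell_k)^+ .$$

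Both $V$ and $A$ are nondecreasing and vanish for $t\le1$.

***Lemma 1.*** (Window count) *The number of windows of length $n$ in the positive integers that contain a whole piece is $V(n+1)+1$ if $n\ge\ell_1$, and $V(n+1)$ otherwise.*

***Proof.*** Let piece $k$ start at $b_k$. For $k\ge2$, a window starting at $i\in(b_{k-1},b_k]$ contains a piece exactly when it contains piece $k$, that is, when $i\ge b_k+\ell_k-n$. There are $\psi_{n+1}(\ell_{k-1},\ell_k)$ such $i$. The window starting at 1 gives the extra term. ∎

***Lemma 2.*** (Halving the scale)

*(i) If there are $m$ pieces, then*
$$V(t)\ge A(t)-2A(t/2)-t/2+(t/2-\ell_m)^+.$$

*(ii) If the lengths are nondecreasing, then*
$$V(t)\le A(t)-2A(t/2)-(\ell^*-\ell_1),$$
*where $\ell^*$ is the largest length not exceeding $t/2$, or $\ell_1$ if there is none.*

***Proof.*** For (i), sum the inequality $(t-x-y)^+\le(t/2-x)^++(t/2-y)^+$ over consecutive lengths. This gives

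$$V(t)\ge A(t)-(t-\ell_1)^+-2A(t/2)+(t/2-\ell_1)^++(t/2-\ell_m)^+,$$

and $(t-\ell_1)^+-(t/2-\ell_1)^+\le t/2$.

For (ii), note that $A(t)-2A(t/2)=\sum_{k\ge1}\psi_t(\ell_k,\ell_k)$. The difference $\psi_t(\ell_k,\ell_k)-\psi_t(\ell_{k-1},\ell_k)$ is nonnegative, and it equals $\ell_k-\ell_{k-1}$ when $2\ell_k\le t$. Now sum over $k\ge2$. ∎

Take the $m=M(N)$ words of the parsing as pieces. Let $t>1$ and $n=\lfloor t\rfloor$. In an infinite sequence every window counted in Lemma 1 is new, so

$$V(t)\le V(n+1)\le p(n).\tag{3}$$

By Lemma 2(i),

$$\frac{A(t)}t-\frac{A(t/2)}{t/2}\le\frac{p(n)}t+\frac12 .$$

Summing over the scales $t_j>1$ and using $A(t)\ge mt-N$ proves (2). For $t\le1$, (2) is trivial.

In a finite string, some of the counted windows may run past position $N$. They start in $[N-n+2,\,N-\ell_m+1]$, so there are at most $(t-\ell_m)^+$ of them. The last term of Lemma 2(i) reduces this loss to at most $t/2$, which accounts for the additional $\frac12$. ∎

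## 3. The rabbit sequence is extremal

The condition $p(n)\le n+1$ holds for every Sturmian sequence, whatever its rotation number and initial point. To compare with [2], we also consider the estimate that charges each word the logarithm of its length,

$$h_N=\frac1N\sum_{k\le M(N)}\log|w_k|.$$

This convention reproduces both scaling laws found there.

**Theorem 2.** (Extremality) *Let $S$ be an infinite sequence with $p(n)\le n+1$ for all $n$. Let $x_1\le\dots\le x_M$ be the lengths of its first $M$ words, in increasing order. Then*

$$x_{j+1}\ge1+x_1+\dots+x_{j-1}\qquad(1\le j<M).\tag{4}$$

*Consequently $x_j\ge F_j$, and for every $N$ the count $M(N)$ is at most that of the rabbit sequence. Moreover,*

$$h_N\le\frac{(\log N)^2}{2N\log\phi}+O\!\left(\frac{\log N}N\right).\tag{5}$$

**Proof.** Write $\ell_k=|w_k|$. Choose $j+1$ shortest words among the first $M$. Since $\ell_1=1$, we may include $w_1$. Let $E\subset\{2,\dots,M\}$ index the other $j$.

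Let $t$ be the maximum of $\ell_{k-1}+\ell_k$ over $k\in E$, attained at $k^*$. Then $\psi_t(\ell_{k-1},\ell_k)=\ell_{k-1}$ for all $k\in E$. Lemma 1 with $n=t-1$ gives

$$1+\sum_{k\in E}\ell_{k-1}\le p(t-1)\le t=\ell_{k^*-1}+\ell_{k^*}.$$

Cancel $\ell_{k^*-1}$. The sum that remains involves $j-1$ different words among the first $M$, and $\ell_{k^*}\le x_{j+1}$. This proves (4).

Since $F_{j+1}=1+F_1+\dots+F_{j-1}$, induction gives $x_j\ge F_j$. Thus $S$ cannot complete $M$ words sooner than the rabbit sequence does.

The same induction, started at $x_j$, gives $x_{j+i}\ge F_ix_j\ge\phi^{i-2}x_j$ for $i\ge1$. With $M=M(N)$ we get $x_{M-i}\le N\phi^{2-i}$. Therefore

$$Nh_N\le\sum_{i\ge0}\bigl(\log N+(2-i)\log\phi\bigr)^+,$$

which is (5). ∎

The right-hand side of (5) is the scaling law of the rabbit sequence in [2].

## 4. Parsing sequences of linear block growth

For $C\ge1$, let $K(C)$ be the supremum of $\limsup_N M(N)/\log N$ over all infinite sequences with $\limsup_n p(n)/n\le C$. Theorem 1 gives $K(C)\le C+\frac12$. The term $\frac12$ entered its proof as a boundary correction, but it cannot be replaced by any smaller constant.

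**Theorem 3.** (Linear growth) *Let $\lambda_C>1$ solve $\lambda^{C+1}=\lambda+1$.*

*(a) For every $C\ge1$ we have $K(C)\le1/\log\lambda_C$, with equality at $C=1$.*

*(b) For every $C\ge420$ there is a binary sequence with $p(n)\le Cn+O(1)$ and*
$$M(N)\ge\left(C+\frac12-\frac{270}C\right)\log N-O(1).$$

*In particular, $K(C)=C+\frac12-\Theta(1/C)$ as $C\to\infty$.*

**Proof of (a).** Fix $C'>C$ and $B$ with $p(n)\le C'n+B$ for all $n$. Take the $m=M(N)\ge2$ words as pieces. By (3), $V(t)\le\min(C't+B,N)$. Since $\int_0^\infty\psi_t(x,y)\,t^{-2}dt=\ln(1+x/y)$,

$$\sum_{k=2}^m\ln\left(1+\frac{\ell_{k-1}}{\ell_k}\right)=\int_1^\infty\frac{V(t)}{t^2}\,dt\le C'\ln N+B+1 .$$

The product of the ratios $\ell_{k-1}/\ell_k$ is $1/\ell_m\ge1/N$, and $\ln(1+e^x)$ is convex and increasing. So the left side is at least $(m-1)\ln(1+1/\mu)$, where $\mu=N^{1/(m-1)}$. Hence

$$\frac{\ln(1+1/\mu)}{\ln\mu}\le C'+o(1).$$

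The function on the left is strictly decreasing and equals $C$ at $\lambda_C$. As $C'>C$ was arbitrary, $\liminf\mu\ge\lambda_C$. The bound follows from $(m-1)/\log N=1/\log\mu$. For $C=1$ we have $\lambda_1=\phi$, and the rabbit sequence gives equality.

With $y=\ln\lambda_C$, the defining equation reads $(C+\frac12)y=\ln2+\ln\cosh(y/2)$. Therefore

$$\frac1{\log\lambda_C}=C+\frac12-\frac{\ln2}{8C}+O(C^{-2}).$$

Together with (b), this gives the last assertion of the theorem.

**Proof of (b).** We construct a sequence of new pieces in which essentially the only new windows are those counted by Lemma 1.

Use six *labels* $a,b,c,d,u,v$ and five *capitals* $X,Y,W,P,Q$. Labels and capitals alternate in all the words below. Let $\tau$ be the substitution that fixes the labels and maps

$$X\mapsto XaY,\quad Y\mapsto XbY,\quad W\mapsto XcY,\quad Q\mapsto QvY,\quad P\mapsto XuP.$$

The first two rules are the classical paperfolding recursion. For $e\in\{c,d\}$, let $\bar e$ be the other element of $\{c,d\}$. For $0\le q\le4$ define the template

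$$T(e,q)=Q\,v\,Y\,a\,X\,c\,Y\,u\,X\,b\,Y\,e\,X\,a\,Y\,v\,X\,d\;E_q\;Y\,b\,X\,u\,P,$$

where $E_0$ is empty and

$$E_1=Wd,\quad E_2=WcWd,\quad E_3=WbWcWd,\quad E_4=WvWbWcWd.$$

The template has $12+q$ capitals. Put

$$r=\lfloor C/28\rfloor,\qquad K=C+\tfrac12-\tfrac9r,$$

and define $\theta$ by $K=r(24+2\theta)$. Since $r\ge15$, we have $1\le\theta\le3$ and $9/r\le270/C$. We round $\theta$ by second differences, as in sigma–delta quantization:

$$q_s=\theta+\varepsilon_{s+1}-2\varepsilon_s+\varepsilon_{s-1},\qquad\varepsilon_s=\lfloor\theta s^2/2\rfloor-\theta s^2/2 .\tag{6}$$

Then $q_s$ is an integer with $|q_s-\theta|<2$, so $0\le q_s\le4$.

For $s\ge0$ write $s=gr+i$ with $0\le i<r$. Set $e_s=c$ for even $g$ and $e_s=d$ for odd $g$. Let

$$Z_s=\tau^{g+1}(T(e_s,q_s)),$$

with all its capitals given the *colour* $i$. Capitals of different colours count as different letters. Form the infinite word

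$$Z=e_0Z_0\,e_1Z_1\,e_2Z_2\cdots .$$

The *cores* of $Z_s$ are the $24+2q_s$ images under $\tau^g$ of the capitals of $\tau(T(e_s,q_s))$. Each has the form $\tau^g(U)$ with $U\in\{X,Y,P,Q\}$ and contains $2^g$ capitals.

***Lemma 3.*** *Every core, together with its two neighbouring labels, is new in $Z$.*

***Proof.*** The images of the five capitals are distinct. Each begins with $X$ or $Q$ and ends with $Y$ or $P$. Hence, if $w'$ contains a capital, every occurrence of $\tau(w')$ in $\tau(w)$ is the image of an occurrence of $w'$ in $w$. The same follows for powers of $\tau$.

Consider a core $\tau^g(U)$ of $Z_s$ with neighbouring labels $(j,j')$, and put $e=e_s$, $e'=e_{s+1}$. Adjacent segments have different colours. So the core of an earlier occurrence lies in some $Z_{s-kr}$ with $k\ge0$. Undoing the substitution, we obtain one of the following, with the same neighbours $(j,j')$:

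- for $k=0$, a second occurrence of $U$ in $e\,\tau(T(e,q_s))\,e'$;
- for $k=1$, an occurrence of $U$ in $\bar e\,T(\bar e,q_{s-r})\,\bar e'$;
- for $k=2$, an occurrence of $\tau(U)$ in $e\,T(e,q_{s-2r})\,e'$;
- for $k\ge3$, an occurrence of $\tau^{k-1}(U)$ in a template.

The table lists the possible pairs of neighbours in the first three cases.

| $U$ | $k=0$ | $k=1$ | $k=2$ |
|---|---|---|---|
| $X$ | $(j,a),\ j\ne\bar e$; $\ (j,b),\ j\ne u$; $\ (j,c),\ j\ne a,u$; $\ (u,u)$ | $(a,c),(u,b),(\bar e,a),(v,d),(b,u)$ | $(e,v)$ |
| $Y$ | $(a,j),\ j\ne v$; $\ (b,j),\ j\ne\bar e$; $\ (c,j),\ j\ne a,u$; $\ (v,v)$ | $(v,a),(c,u),(b,\bar e),(a,v),(d,b)$ | $(u,e)$ |
| $Q$ | $(e,v)$ | $(\bar e,v)$ | $(e,a)$ |
| $P$ | $(u,e')$ | $(u,\bar e')$ | $(b,e')$ |

The last two columns are read off the template. For the column $k=0$, each $X$ in $\tau(T)$ opens the image of an $X$, $Y$, $W$ or $P$. It inherits the left label of that capital, and its right label is $a$, $b$, $c$ or $u$ respectively. Likewise each $Y$ closes the image of an $X$, $Y$, $W$ or $Q$. It inherits the right label, and its left label is $a$, $b$, $c$ or $v$ respectively.

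In a template, equal capitals have distinct left labels and distinct right labels. So each pair in the column $k=0$ occurs at most once, which excludes $k=0$. In every row that column is disjoint from the other two, which excludes $k=1,2$.

Finally, for $k\ge3$ the word $\tau^{k-1}(U)$ begins with $XaYa$, $XaYb$, $XaYu$ or $QvYv$. None of these occurs in a template. ∎

***Lemma 4.*** *Two consecutive cores together with the label between them are not new in $Z$, provided the first lies in some $Z_s$ with $s\ge2r$.*

***Proof.*** Put $e=e_s$. If both cores lie in $Z_s$, the word in question is the image under $\tau^g$ of one of

$$XaY,\quad XbY,\quad XcY,\quad QvY,\quad XuP,\quad YjX\ \ (j\text{ a label}).$$

All of these except $YeX$ occur in $T(\bar e,q_{s-r})$, so their images occur in $Z_{s-r}$. The word $\tau(YeX)=XbYeXaY$ occurs in $T(e,q_{s-2r})$, so $\tau^g(YeX)$ occurs in $Z_{s-2r}$.

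Otherwise the two cores are the last of $Z_s$ and the first of $Z_{s+1}$. Every template begins with $\tau(Q)$ and ends with $\tau(P)$. Thus $Z_{s-2r}$ ends with the former core and $Z_{s+1-2r}$ begins with the latter. The label between them is $e_{s+1-2r}=e_{s+1}$. ∎

We now pass to a binary sequence $S$. Replace each capital $U$ of colour $i$, with neighbours $j,j'$, by a code word $10^x10^y1$ with $x,y\ge1$ and total length $200(r+i)$. Then delete the labels. There are at most 144 triples $(j,U,j')$ per colour, and we give them distinct code words. The factor $11$ occurs exactly at the boundaries between code words. So every occurrence of a code word is aligned with these boundaries.

Take the images of the cores as pieces. Those coming from $Z_s$ have length

$$L_s=200\cdot2^g(r+i).$$

We have $L_{s+r}=2L_s$. The increments $\Delta_s=L_{s+1}-L_s=200\cdot2^g$ are nondecreasing and at most $L_s/r$.

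By Lemma 3 every piece is new in $S$. By (6), the segments with $s<gr$ supply $Kg+O(1)$ pieces, and their total length is $O(2^g)$. So (1) gives

$$M(N)\ge K\log N-O(1).$$

It remains to bound $p(n)$. By Lemma 4, two consecutive pieces with their first and last code word removed are not new, with finitely many exceptions. Hence all but $O(1)$ new windows contain a whole piece after being extended by $400r$ symbols on each side. Lemma 1 gives

$$p(n)\le V(n+800r+1)+O(1).\tag{7}$$

Let $G(x)$ count the pieces of length at most $x$. Then

$$A(t)-2A(t/2)=\int_0^t\bigl(G(x)-G(x/2)\bigr)\,dx .$$

For $L_s\le x<L_{s+1}$ and $s\ge r$, the integrand is

$$\sum_{j=s-r+1}^s(24+2q_j)=K+2(\eta_{s+1}-\eta_s),\qquad\eta_s=\varepsilon_s-\varepsilon_{s-r},\quad|\eta_s|<1 .$$

Let $L_s\le t<L_{s+1}$. Summation by parts bounds $2\sum_{j=r}^{s-1}(\eta_{j+1}-\eta_j)\Delta_j$ by $4\Delta_s$. The interval $[L_s,t]$ contributes an error of at most another $4\Delta_s$. Thus

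$$A(t)-2A(t/2)\le(K+8/r)\,t+O(1).$$

In Lemma 2(ii) we have $\ell^*\ge t/2-t/(2r)$, because $L_{s+1}/L_s\le1+1/r$. Therefore

$$V(t)\le\left(K-\tfrac12+\tfrac9r\right)t+O(1)=Ct+O(1).$$

With (7) this proves (b). ∎

## 5. Parsing sequences of superlinear block growth

Let $f:[0,\infty)\to[0,\infty)$ be convex, with $f(t)/t\to\infty$ and $f(2t)=O(f(t))$ as $t\to\infty$. Only its behaviour at infinity matters, so we normalize it to vanish on $[0,1]$. Define

$$\Gamma(t)=\sum_{j\ge0}2^jf(t/2^j),\qquad\Phi(N)=\inf_{t>0}\frac{N+\Gamma(t)}t .$$

**Theorem 4.** (Superlinear growth) *For such $f$, every infinite sequence with $p(n)\le(1+o(1))f(n)$ satisfies*
$$M(N)\le(1+o(1))\,\Phi(N).$$
*There is a binary sequence with $p(n)\sim f(n)$ and $M(N)\sim\Phi(N)$.*

**Proof.** Given $\epsilon>0$, we have $p(\lfloor t\rfloor)+t/2\le(1+\epsilon)f(t)$ for all large $t$. The remaining scales contribute a bounded amount to (2). So $M(N)\le(1+\epsilon)\Phi(N)+O_\epsilon(1)$. Since $\Phi(N)\to\infty$, the upper bound follows.

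*Lengths of the pieces.* Primes denote right derivatives. Convexity and doubling give $f'(t)=O(f(t)/t)$. It follows that $f(t+o(t))\sim f(t)$ and

$$\Gamma'(t)=\sum_{j\ge0}f'(t/2^j)=O\!\left(\frac{f(t)\log t}t\right)=o(f(t)).$$

Choose nondecreasing lengths $\ell_k$ so that, for each integer $n$, exactly $\lfloor\Gamma'(n)\rfloor$ of them are at most $n$. Then $\Gamma(t-1)-t\le A(t)\le\Gamma(t)$ for $t\ge1$. Since $\Gamma(t)-2\Gamma(t/2)=f(t)$, Lemma 2 yields

$$A(t)=\Gamma(t)+o(f(t)),\qquad V(t)\sim f(t).\tag{8}$$

Here part (i) of the lemma is applied to a sufficiently long initial list of pieces. Discarding finitely many initial lengths changes $A$ and $V$ by $O(t)$ and preserves (8).

Say that a piece has *stage* $s$ if its length lies in $[2^s,2^{s+1})$, and let $n_s$ be the number of such pieces. From $\Gamma'(2x)-\Gamma'(x)=f'(2x)$ we get

$$f'(2^{s+1}-2)-1\le n_s\le f'(2^{s+1})+f'(2^s)+1 .$$

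Put $\rho_s=f(2^s)/2^s$, so that $\rho_s\to\infty$. For large $s$ we have $1\le n_s=O(\rho_s)$ and $\rho_s\le\rho_{s+1}\le D\rho_s$, with a constant $D\ge2$.

*Contents of the pieces.* Set

$$\alpha_s=\left\lfloor\frac{\log\rho_s}{4\log D}\right\rfloor,\qquad g_s=2^{s-\alpha_s}.$$

For large $s$ we have $g_s\ge2^{s/2}$ and $g_s\le g_{s+1}\le2g_s$, while $g_s=o(2^s)$. For a sufficiently large fixed $d$, we can therefore choose $m_s=\lceil\sqrt{n_s}\rceil$ different *markers* of the form

$$1\,0^{x_1}\,1\cdots0^{x_d}\,1,\qquad g_s\le x_i<2g_s .$$

The complete directed graph with loops on these markers is Eulerian. So there is a list of markers $u_0,\dots,u_{n_s}$ whose consecutive pairs are all different. The $k$th piece of stage $s$ is $u_{k-1}0\cdots0u_k$, with enough zeros to reach its prescribed length. We discard the early stages, so that all the estimates above hold and markers fill at most half of any piece. Let $S$ be the concatenation of the remaining pieces.

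The pieces are distinct. Each begins and ends with 1, has exactly $2d+2$ ones, and contains no $11$. Hence each occurs just once in $S$ and is new.

*Number of words.* Suppose exactly $m$ pieces fit in $[1,N]$, and put $t=\ell_{m+1}$. Then $A(t)\le(m+1)t-N$. By (1) and (8),

$$M(N)+1\ge\frac{N+A(t)}t\ge(1-o(1))\,\Phi(N).$$

*Number of blocks.* Lemma 1 and (8) give $p(n)\ge(1-o(1))f(n)$. For the reverse inequality, call the run of zeros between the two markers of a piece, together with the two adjacent ones, its *centre*.

A window that contains a centre contains the whole piece after being extended by $o(n)$ on each side. So there are at most $V(n+o(n))+o(n)\sim f(n)$ such windows.

Apart from $O(1)$ initial windows, every other window lies within two consecutive pieces. It carries a factor of $\cdots00J00\cdots$, where $J$ is the pair of markers at their junction. Only $O(n)$ such factors fail to contain two ones separated by zeros.

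Each remaining factor contains a whole gap of a marker of some stage $s$. This forces $g_s\le n\le2^{s+3}$, or, with $\nu=\lceil\log n\rceil$,

$$\nu-3\le s\le\nu+\alpha_s .$$

Then $\rho_s\le D^{\alpha_s}\rho_\nu\le\rho_s^{1/4}\rho_\nu$, so $\rho_s\le\rho_\nu^{4/3}$. Thus only $O(\log\rho_\nu)$ stages are involved. Each takes part in at most $m_s+2=O(\rho_\nu^{2/3})$ different junction words, of length $O(g_s)=O(n)$. These factors therefore number

$$O\bigl(n\rho_\nu^{2/3}\log\rho_\nu\bigr)=o(f(n)).$$

Hence $p(n)\sim f(n)$, and the upper bound already proved gives $M(N)\sim\Phi(N)$. ∎

As an example, let the topological block entropy be at most $\beta\log n+\log a+o(1)$, with $\beta>1$. Then $\Gamma(t)\sim at^\beta/(1-2^{1-\beta})$, and the sharp scaling law is

$$M(N)\le(1+o(1))\,\frac\beta{\beta-1}\left(\frac{(\beta-1)a}{1-2^{1-\beta}}\right)^{1/\beta}N^{1-1/\beta}.$$

For $\beta=2$ the right-hand side is asymptotic to $\sqrt{8aN}$.

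## 6. Finite strings

The literature on compression uses two further quantities. Let $z$ be the number of phrases in the parsing of [4], where each phrase is a longest earlier match, overlaps allowed, or a symbol not seen before. Let $\gamma$ be the smallest size of a string attractor [13], that is, of a set of positions that meets some occurrence of every factor. The argument for (1) shows that $\gamma\le M(N)\le z$.

**Theorem 5.** (Finite strings) *Let the alphabet have $\sigma\ge2$ symbols. Let $\delta\ge1$, $\omega=\max(1,\log_\sigma\delta)$ and $N\ge\delta\omega$. Every string of length $N$ with $p(n)\le\delta n$ for all $n$ satisfies*

$$z\le(\delta+1)\log\frac N{\delta\omega}+O(\delta).$$

*If $\delta$ exceeds an absolute constant, some such string has*

$$\gamma\ge(\delta-4\sqrt\delta)\log\frac N{\delta\omega}-O(\delta).$$

*The implied constants are absolute. So the maxima of $\gamma$, $M(N)$ and $z$ are all asymptotic to $\delta\log\frac N{\delta\omega}$ when $\delta\to\infty$ and $N/(\delta\omega)\to\infty$.*

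**Proof.** Take the first $m=z-1$ phrases as pieces. Each is new when extended by one symbol to the right. For an integer $t\ge2$, extend the windows of length $t-1$ in Lemma 1 by one symbol. This gives $V(t)\le p(t)+(t-\ell_m)^+$. Hence the proof of the finite form of (2) applies to $z-1$ whenever $t$ is a power of two.

Choose such a $t$ in $[N/\delta,2N/\delta)$. At the scales $t_j\le\omega$ we have $p(t_j)\le\sigma^{t_j}\le\delta$, so, as in [6], these scales contribute $O(\delta)$ in total. There are at most $\log\frac N{\delta\omega}+2$ other scales, and each contributes at most $\delta+1$. This proves the upper bound.

For the lower bound, put $m=\lfloor\sqrt\delta\rfloor-1$ and $b=\lceil\omega\rceil+2$. Choose $m$ different markers of length $b$ that begin and end with 1. Fix an Euler circuit of the complete directed graph with loops on them. At stage $s=0,1,\ldots$ follow this circuit, writing for each edge $(u,v)$ the piece $u0\cdots0v$ of length $4b\,2^s$.

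Runs of at least $b$ zeros occur only in the centres of pieces, so each piece occurs just once. The prefix of length $N$ contains at least $m^2\lfloor\log(N/(4bm^2))\rfloor$ whole pieces, and an attractor must meet each of them. Since $\delta-4\sqrt\delta\le m^2\le\delta$ and $b\le4\omega$, this gives the bound on $\gamma$.

It remains to check that $p(n)\le\delta n$. By Lemma 2(ii),

$$V(t)\le A(t)-2A(t/2)=m^2(t-4b)^+ .$$

A window containing a centre has $n\ge2b+2$, and it contains a whole piece after extension by $b-1$ on each side. There are at most $V(n+2b-1)+b\le m^2n$ such windows. All other blocks are factors of $\cdots00vv00\cdots$ for a marker $v$, and these number at most $m(n+2b)$.

Thus $p(n)\le(m^2+2m)n\le\delta n$ for $n\ge2b$. For $n<2b$ we have $p(n)\le4bm\le\delta$ once $\delta$ is large, because $b\le\log\delta+3$. ∎

## 7. Conclusion

Each doubling of the scale $n$ can add at most $p(n)/n+\frac12$ words to the LZ parsing of an infinite sequence, in the precise sense of (2). Neither the coefficient of $p(n)/n$ nor the constant $\frac12$ can be lowered. When $p(n)\le n+1$, the rabbit sequence has the largest word count at every length, and its scaling law from [2] bounds the whole class.

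Two limitations remain. We have not determined $K(C)$ exactly for any $C>1$, and we do not know whether $1/\log\lambda_C$ is ever attained there. Also, our constructions are individual sequences. We do not know whether typical sequences of a stationary ergodic source can attain the bound of Theorem 4 at all large $N$.
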